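\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PS}{\mathrm{PSPACE}}

\title{\Large\bf Computing the Value of the Planar $N$ vs $N$ Target Defense Game with Single-Use Defenders Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the planar target defense game between $N$ attackers and $N$ faster defenders, in which a point capture removes both agents and the payoff is the closest approach to a point target. Such games are usually decomposed by an assignment, and it is natural to seek a richer allocation of roles that recovers the true equilibrium. We show that this goal meets a complexity barrier. For every fixed rational speed ratio, approximating the value to within a small additive constant is PSPACE-complete when the initial positions are integers written in unary. The hard instances have simple motion, identical teammates and no obstacles. Unless NP equals PSPACE, no efficiently checkable allocation of roles certifies the value to this accuracy. Unless PSPACE collapses to the second level of the polynomial hierarchy, neither team always has a near-optimal policy of polynomial size, even one designed for the given initial state.
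\end{abstract}

\section{Introduction}
\noindent Guarding a target is one of the oldest differential games \cite{isaacs}. Against a single slower attacker it is solved by Apollonius circles, however many defenders take part \cite{petrosjan,dorothy,zhao}. Against a team, the standard method is to solve small subgames and combine them by matching \cite{chen,garcia,yan}. The usual justification is that the Hamilton--Jacobi--Isaacs equation of the full game has too many dimensions.

Decomposition misses some team behavior. Shishika, Paulos and Kumar \cite{shishika} showed that perimeter defenders gain by leaving an assignment undecided, and they obtained equilibria for a class of initial states. Das et al.\ \cite{das} showed that, in a two vs two game, one attacker can defeat the nominal assignment policy by colliding with the pursuer of its teammate. They proposed a search for true team equilibria based on individual roles. We ask whether such a solution can exist for teams of general size.

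Known complexity results do not answer this question. The NP-hardness result of Yan et al.\ \cite{yan} concerns an abstract matching problem that arises after decomposition, and the set packing formulation of \cite{zhao} also describes the decomposed problem. Hardness results for pursuit games themselves encode the computation in the environment. They use polyhedral obstacles in three dimensions \cite{reif}, a graph \cite{ivanova}, or one-dimensional domains of motion \cite{abel}. The game of \cite{das} is played in the empty plane, and its only input is a list of initial positions. We show that these positions can encode a quantified Boolean formula. Each quantifier becomes a choice of roles that one team cannot postpone beyond a prescribed time.

\subsubsection*{Statement of contributions}
For the model of \cite{das} with $N$ agents per team, sampled feedback strategies, and any fixed rational speed ratio $\nu\in(0,1)$, we prove that:
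(i) the value exists and can be approximated in space polynomial in $N$, the size of the arena and the inverse accuracy (Theorem~\ref{th:upper});
(ii) this approximation problem is PSPACE-complete (Theorem~\ref{th:main}), and the reach-avoid game with a disk target is PSPACE-hard; and
(iii) under standard complexity assumptions, neither team has short certificates or small near-optimal policies in general (Corollaries~\ref{cor:cert} and~\ref{cor:policy}).
These are worst-case results at an accuracy that is inverse polynomial relative to the arena. They do not exclude approximation to a fixed relative error.

\subsubsection*{Organization of the paper}
Section II defines the game, and Section III recalls the classical tools. Section IV proves the upper and lower bounds. Section V illustrates the construction, and Section VI concludes.

\section{Problem Formulation}
\subsection{Notations}
\noindent The Euclidean norm is $\|\cdot\|$, and $\be(\bx,\by)=(\by-\bx)/\|\by-\bx\|$. The \emph{height} of a point is its second coordinate. The speed ratio $\nu\in(0,1)$ is fixed. Constants in $O(\cdot)$ depend only on $\nu$. So does the positive constant $c$, which may decrease from one use to the next. A rule that maps paths to paths is \emph{nonanticipative} if its output up to time $t$ depends only on its input up to time $t$.

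\subsection{Problem Statement}
\noindent Attackers $A_1,\dots,A_N$ and defenders $D_1,\dots,D_N$ move in $\mathbb{R}^2$ with measurable controls:
\begin{equation}
\dot\bx_{A_i}=\nu\bu_i,\quad \dot\bx_{D_j}=\bv_j,\quad \|\bu_i\|,\|\bv_j\|\le1 .
\end{equation}
The target is a fixed point $\bx_T$, and no attacker starts at the position of a defender. When an active attacker and an active defender coincide, both are removed, regardless of who sought the collision. We call this a \emph{capture}. If several agents coincide, as many pairs as possible are removed, under any fixed tie rule. A removed agent is regarded as staying where it was removed. The attackers minimize, and the defenders maximize,
\begin{equation}\label{eq:J}
J=\min_i\ \inf_{t\ge0}\ \|\bx_{A_i}(t)-\bx_T\| .
\end{equation}

Both teams use \emph{sampled feedback strategies}. At each of its decision times, starting with $0$, a team observes the history, selects a later decision time, and fixes its controls until then. Decision times may accumulate only at a capture, which is then a new decision time. Two such strategies generate a unique play.

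Let $\underline V$ be the supremum of the payoffs that the defenders can guarantee against all attacker controls. Let $\overline V$ be the corresponding infimum for the attackers. Then $\underline V\le\overline V$. When they agree, the game has the value $V$.

\begin{remark}
In \cite{das} an attacker is scored by its distance when it leaves play. That payoff is at least \eqref{eq:J}. Conversely, an attacker that is observed within distance $r$ of the target can secure a score of at most $r$ by running straight to the target. Since observations can be arbitrarily frequent, the two payoffs give the same value.
\end{remark}

\paragraph*{Gap in the Literature}
High dimension rules out grid methods. It does not rule out an exact solution by a better combinatorial rule, or by a compact policy computed offline. The following problems address these possibilities.

\begin{problem}[$\textsc{Value}_\nu$]\label{pb:value}
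The input consists of the integer coordinates of the target and of $2N$ agents, and an integer $r$, all in unary. Given that $V\le r$ or $V\ge r+1$, decide which holds.
\end{problem}

By scaling, Problem~\ref{pb:value} asks for $V$ to an accuracy that is inverse polynomial relative to the arena.

\begin{problem}\label{pb:short}
Determine whether near-optimal play always has a short description, such as an allocation of roles or a feedback policy of polynomial size.
\end{problem}

\section{Existing Solution}
\subsection{Games against One Attacker}
\noindent Define the \emph{arrival times} of an attacker $A$ and a defender $D$ at a point $\by$ by
\begin{equation}
\begin{aligned}
\tau_A(t;\by)&=t+\|\bx_A(t)-\by\|/\nu,\\
\tau_D(t;\by)&=t+\|\bx_D(t)-\by\| .
\end{aligned}
\end{equation}
They are nondecreasing in $t$, and constant while the agent runs straight to $\by$ at full speed. This gives the following fact.

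\begin{lm}\label{lm:race}
If $D$ captures $A$ at time $t$, then for every $\by$ and $t'\le t$,
\[
\tau_D(t';\by)\le\tau_A(t;\by)-(\nu^{-1}-1)\|\bx_A(t)-\by\| .
\]
In particular, an attacker running straight to $\by$ cannot be captured on the way by a defender whose arrival time at $\by$ is already later than its own.
\end{lm}

The \emph{Apollonius disk} $\{\by:\|\by-\bx_A\|\le\nu\|\by-\bx_D\|\}$ has center and radius
\begin{equation}\label{eq:disk}
\frac{\bx_A-\nu^2\bx_D}{1-\nu^2},\qquad \frac{\nu\|\bx_A-\bx_D\|}{1-\nu^2}.
\end{equation}

\begin{lm}[Parallel pursuit \cite{petrosjan}]\label{lm:parallel}
A defender has a nonanticipative rule under which it meets a given attacker within time $\|\bx_A(0)-\bx_D(0)\|/(1-\nu)$. Until then the attacker stays in the initial Apollonius disk.
\end{lm}
\begin{proof}
Let $\mathbf a=\dot\bx_A$ and $\be=\be(\bx_D(0),\bx_A(0))$. Use $\bv=\mathbf a+\lambda\be$, where $\lambda\ge1-\nu$ is chosen so that $\|\bv\|=1$. The separation keeps the direction $\be$ and decreases at rate $\lambda=\|\mathbf a-\bv\|$. Moreover,
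\[
\|\mathbf a-\nu^2\bv\|^2-\nu^2\|\mathbf a-\bv\|^2=(1-\nu^2)(\|\mathbf a\|^2-\nu^2)\le0 .
\]
By \eqref{eq:disk}, the center moves no faster than the radius shrinks. The disks are therefore nested.
\end{proof}

If several defenders use this rule against one attacker, it stays in the intersection of their disks until the first meeting.

\subsection{Bottleneck Assignment}
\noindent Let $\phi_{ij}$ be the distance from $\bx_T$ to the initial Apollonius disk of $A_i$ and $D_j$. The assignment payoff is
\begin{equation}
\Phi=\max_{\psi}\min_i\phi_{i\psi(i)},
\end{equation}
where $\psi$ ranges over permutations. It is computed by bipartite matching. The nominal policy based on this assignment need not secure $\Phi$, because a defender may be intercepted by an attacker that it is not pursuing \cite{das}.

\section{Main Results}
\noindent We first show how the defenders can avoid unwanted collisions, which is needed for both bounds. We then prove the upper bound, and finally construct the hard initial states.

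\subsection{Avoiding Interception}
\noindent A faster agent can avoid finitely many slower ones while staying near a prescribed motion. This idea is due to Chernous'ko \cite{chernousko}. We prove the version that we need.

\begin{lm}\label{lm:dodge}
Let $H,\eta>0$, and let a defender start at positive distance from every attacker. There are $\delta>0$ and a nonanticipative rule with the following property. Given $\nu$-Lipschitz attacker paths and a $1$-Lipschitz path $\bp$ on $[0,H]$ starting at the defender, it produces an admissible defender path that stays within $\eta$ of $\bp$ and at distance at least $\delta$ from every attacker.
\end{lm}
\begin{proof}
First consider one attacker. Suppose that $\bp$ has speed at most $s$ and the defender may use speed $s'$, where $\nu<s<s'\le1$. Divide time into periods of length $\sigma=\eta/4$. Choose $\delta$ below the initial distance and such that $2\pi\delta/(s'-\nu)\le(s'-s)\sigma$.

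At the start of a period, let $\be$ be a unit vector pointing from the defender to the current point of $\bp$, arbitrary if they coincide. The defender moves with velocity $s'\be$. If its distance to the attacker becomes $\delta$, it copies the attacker's velocity and circles the attacker with relative speed $s'-\nu$, until its relative position is $\delta\be$ or the period ends. It then resumes velocity $s'\be$. From then on the $\be$-component of the relative position increases, so the period has no second detour.

A detour lasts at most $\pi\delta/(s'-\nu)$. Hence the displacement over a period differs from $s'\sigma\be$ by at most $(s'-s)\sigma$. The tracking errors at the ends of the periods thus satisfy
\[
d_{k+1}\le|d_k-s'\sigma|+s'\sigma,\qquad d_0=0 .
\]
It follows that $d_k\le2s'\sigma$, and that the error never exceeds $4\sigma=\eta$.

For $N$ attackers, choose $\nu<s_0<\dots<s_N=1$ with $(1-s_0)H\le\eta/2$, and put $\bp_0=\bp(0)+s_0(\bp-\bp(0))$. Let $\bp_i$ track $\bp_{i-1}$ by the rule above, with speed $s_i$, clearance $\delta_i$ from $A_i$, and tolerance $\min\{\eta,\delta_1,\dots,\delta_{i-1}\}/(2N)$. Then $\bp_N$ stays within $\eta$ of $\bp$ and at distance at least $\delta_i/2$ from $A_i$.
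\end{proof}

\begin{definition}
A \emph{plan at level $r$} is a nonanticipative rule that ignores captures and responds to $\nu$-Lipschitz attacker paths with admissible defender paths and \emph{claims}. A defender may claim an attacker when they coincide. By a time $H$ that does not depend on the paths, the claims must form a perfect matching. Each attacker must stay at distance at least $r$ from $\bx_T$ until it is claimed.
\end{definition}

\begin{lm}\label{lm:plan}
If there is a plan at level $r$, then $\underline V\ge r$.
\end{lm}
\begin{proof}
Fix $\eta>0$. Take $\delta$ from Lemma~\ref{lm:dodge}, valid for all defenders, and put $\lambda=\min\{\eta,\delta/2\}$. Feed the delayed paths $\bx_{A_i}(\max\{t-\lambda,0\})$ to the plan. Each defender tracks its planned path by Lemma~\ref{lm:dodge}, applied to the delayed paths. This needs only one observation every $\lambda$ time units, and it keeps the defender at distance at least $\delta/2$ from all true attacker positions.

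When the plan makes $D$ claim $A$, their true distance is at most $2\eta$. From then on $D$ moves in legs. If a leg starts at distance $d$ from $A$, then $D$ spends time $d$ tracking the segment to the position that $A$ had at the start of the leg. It uses Lemma~\ref{lm:dodge} with tolerance $(1-\nu)d/2$ and with a new delay, chosen as above. It meets no attacker during the leg, and it ends at distance at most $(1+\nu)d/2$ from $A$. The legs therefore accumulate at a meeting with $A$, within time $4\eta/(1-\nu)$.

A defender meets no attacker before this meeting. If the tie rule then removes other attackers located at the same point, we exchange their names with those of the claimed ones. All paths remain $\nu$-Lipschitz under this exchange. Thus each attacker is captured by the defender that claimed it, and $J\ge r-\eta-4\eta/(1-\nu)$. Let $\eta\to0$.
\end{proof}

\begin{remark}
Lemmas~\ref{lm:parallel} and~\ref{lm:plan} give $\underline V\ge\Phi$. The interception in \cite{das} thus exploits the nominal feedback law. The hardness proved below has a different source, namely the timing of role choices.
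\end{remark}

\subsection{Approximation in Polynomial Space}
\noindent We compare the game with a finite one, in the spirit of control with a guide \cite{krasovskii}. The main difficulty is that the game has no time limit.

\begin{theorem}\label{th:upper}
The game has a value from every initial state. For every rational $\nu\in(0,1)$, $\textsc{Value}_\nu$ belongs to $\PS$.
\end{theorem}
\begin{proof}
Put $\bx_T=0$, and let the integer $\Lambda\ge1$ bound the norms of the initial positions. Let $1/\eta$ be a positive integer, and set
\[
H=\lceil\Lambda^2/(\nu\eta)\rceil,\quad M=H/\eta,\quad g=\eta/(2M).
\]
The finite game has $M$ rounds. In each round the attackers choose displacements in $g\mathbb Z^2$ of norm at most $\nu\eta$. The defenders then choose displacements in $g\mathbb Z^2$ of norm at most $\eta$, and may remove disjoint attacker--defender pairs at distance at most $2\eta$. The payoff is the least norm of an attacker position during the play. Let $W$ be the value of this game. We claim that
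\begin{equation}\label{eq:sandwich}
W-\frac{8\eta}{1-\nu}\le\underline V\le\overline V\le W+\eta .
\end{equation}
Below, displacements are rounded to $g\mathbb Z^2$ toward zero in each coordinate. This does not increase their norms, and the total error over $M$ rounds is less than $\eta$.

\emph{Attackers.} They execute their optimal move of round $k$ during $[(k-1)\eta,k\eta]$. As the reply, they enter the rounded displacements of the defenders and remove the pairs that were actually captured. These removals are legal, since both positions in the finite game are within $\eta$ of the capture point. Every attacker position of the finite play is within $\eta$ of a position that the attacker really visits. Hence $J\le W+\eta$.

\emph{Defenders.} Assume that $r=W-8\eta/(1-\nu)$ is positive. We construct a plan at level $r$. Give each attacker a \emph{shadow} $\by_i(t)=\kappa(t)\bx_{A_i}(t)$, where
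\[
\kappa(t)=\max\{0,\,1-\eta(\Lambda+\nu t)/\Lambda^2\}.
\]
Since $\|\bx_{A_i}(t)\|\le\Lambda+\nu t$, we have $|\dot\kappa|\,\|\bx_{A_i}\|\le(1-\kappa)\nu$. The shadow is therefore $\nu$-Lipschitz. It starts within $\eta$ of the attacker, and it is at the target at time $H$.

At time $k\eta$ the defenders enter the rounded displacements of the shadows as the move of round $k$. They execute their optimal reply during $[k\eta,(k+1)\eta]$. An active attacker of the finite game is within $2\eta$ of $\by_i(k\eta)$. Since $W>2\eta$ and $\by_i(H)=0$, every attacker of the finite game gets removed.

If the reply in round $k$ removes $(A_i,D_j)$, then $D_j$ is within $5\eta$ of $\by_i$ at time $k\eta$. It leaves the simulation and meets the shadow by Lemma~\ref{lm:parallel}, within time $5\eta/(1-\nu)$. Up to this meeting,
\[
\|\bx_{A_i}\|\ge\|\by_i\|\ge W-3\eta-\frac{5\nu\eta}{1-\nu}\ge r .
\]
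Now $\bx_{D_j}=\kappa\bx_{A_i}$. By \eqref{eq:disk}, their Apollonius disk is at distance
\[
\frac{1+\nu\kappa}{1+\nu}\|\bx_{A_i}\|\ge\kappa\|\bx_{A_i}\|\ge r
\]
from the target. The defender pursues $A_i$ by Lemma~\ref{lm:parallel} and claims it. All these times are uniformly bounded, so Lemma~\ref{lm:plan} completes the proof of \eqref{eq:sandwich}.

Letting $\eta\to0$ gives $\underline V=\overline V$. For $\eta\le(1-\nu)/32$ we have $|V-W|\le1/4$, so it suffices to test whether $W\le r+1/2$. The finite game has polynomially many rounds, and its positions have polynomially many bits. A depth-first search that compares squared norms performs the test in polynomial space.
\end{proof}

\subsection{A Token Game}
\noindent The reduction starts from an edge orientation game, similar in spirit to constraint logic \cite{hearn}. An instance is a multigraph with vertices $1,\dots,m$ and ordered edges $1,\dots,n$. Edge $e$ has endpoints $q(e,+)$ and $q(e,-)$, and it is owned by one of two players, $\exists$ or $\forall$. Vertex $q$ has degree $d_q$ and an integer demand $k_q$ with $0\le k_q\le d_q$.

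For $e=1,\dots,n$, the owner of $e$ chooses a side $s\in\{+,-\}$ and places a token on $q(e,s)$. Player $\exists$ wins if every vertex $q$ receives at least $k_q$ tokens.

\begin{lm}\label{lm:token}
Deciding the winner of the token game is $\PS$-hard.
\end{lm}
\begin{proof}
We reduce from quantified Boolean formulas in prenex conjunctive normal form \cite{stockmeyer}. Create a vertex for each literal, and two vertices $c_i,g_i$ for the $i$th clause. The edges come in three consecutive groups:
\begin{enumerate}
\item for each variable, in quantifier order, an edge between its two literals, owned by its quantifier;
\item for each $i$, a $\forall$-edge $c_ig_i$;
\item $\exists$-edges from $c_i$ to each of its literals and to each $g_j$ with $j<i$.
\end{enumerate}
Each $c_i$ has demand $1$. The demand of any other vertex is the number of its edges in group 3. Such a vertex can give up one token of group 3 if it has received an earlier token, and none otherwise.

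Call a literal true if it receives the token of group 1. Call $c_i$ challenged if $g_i$ receives the token of group 2. If the assignment satisfies the formula, $\exists$ supplies the first challenged clause from a true literal. She supplies each later challenged clause from the vertex $g_j$ of the preceding challenged clause. If the assignment falsifies a clause, $\forall$ challenges only that clause, and no neighbor can supply it.
\end{proof}

\subsection{The Initial State}
\noindent Fix a token game. Let $K=\max\{K_0,n+1,m+1\}$, where the integer $K_0$ is sufficiently large in terms of $\nu$. Put
\[
\eps=1/K,\quad R=\eps^{-10},\quad \bx_T=(0,-R),\quad Z=(0,-2R).
\]
The circle of radius $R$ about the target has its top at the origin and its bottom at $Z$. A point of height $0$ and abscissa $O(1/\eps)$ is at distance $R+O(\eps^8)$ from the target.

Each edge is represented by a gadget near the top of the circle. A gadget can release two defenders, called couriers, which cross the disk to stop a group of raiders near $Z$. It can release an early courier on one side and a late courier on the other. The side of the early courier represents the token, and the raiders test the demands.

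\emph{Nominal positions.} Gadget $e$ has three attackers: a \emph{chooser} $C$ and two \emph{gate attackers} $B^\pm$. It has six defenders: two \emph{switches} $X^\pm$, two \emph{early couriers} $E^\pm$ and two \emph{late couriers} $L^\pm$. It also has four \emph{checkpoints} $P^\pm,G^\pm$ of height $0$. Let
\[
h=\nu\sqrt{1-9\nu^2/25}\in(4\nu/5,\nu).
\]
Relative to the point $(10e,0)$, the checkpoints and nominal positions are
\begin{equation}\label{eq:nominal}
\begin{aligned}
\bar C&=(0,h), & P^+&=(-\tfrac{3\nu^2}{5},0),\\
\bar X^+&=P^++(\tfrac35,\tfrac45), & G^+&=\bar X^++(\tfrac{16}{15},-\tfrac45),\\
\bar E^+&=G^+-(\tfrac45,\tfrac{16}{15}), & \bar L^+&=G^++(\tfrac45,-\tfrac{16}{15}),\\
\bar B^+&=G^++(-\tfrac{4\nu^2}{5},\tfrac{4h}{3}).
\end{aligned}
\end{equation}
Side $-$ is the mirror image of side $+$ in the vertical axis of the gadget. All these points lie within $5/2$ of that axis. For each side $s$, direct computation gives the following facts about the nominal positions.
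\begin{itemize}
\item[(F1)] The agents $C$ and $X^s$ have arrival time $1$ at $P^s$. Every defender other than $X^\pm$ has arrival time at least $1+c$ there.
\item[(F2)] The agents $B^s,X^s,E^s,L^s$ have arrival time $4/3$ at $G^s$. Every other defender has arrival time at least $4/3+c$ there.
\item[(F3)] The vectors $\be(\bar X^s,P^s)$ and $\be(\bar X^s,G^s)$ are orthogonal, and $\be(\bar C,P^\pm)=(\mp3\nu/5,-h/\nu)$.
\item[(F4)] Every attacker is at distance at least $c$ from every defender.
\end{itemize}
Define the \emph{delays} of an agent $k$ by
\[
\Delta_k(t;P^s)=\tau_k(t;P^s)-1,\quad \Delta_k(t;G^s)=\tau_k(t;G^s)-\tfrac43 .
\]
If $\bar\bx$ is a nominal position, $Y$ is a checkpoint and $\|\mathbf d\|=O(\eps^4)$, then
\begin{equation}\label{eq:linear}
\|\bar\bx+\mathbf d-Y\|=\|\bar\bx-Y\|-\be(\bar\bx,Y)\cdot\mathbf d+O(\eps^8).
\end{equation}

\emph{Actual positions.} Put
\begin{gather*}
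\omega=\eps^7,\quad t_e=3e\omega,\quad t^*=t_n+2\omega=O(\eps^6),\\
a=1-1/\sqrt2,\qquad b=1-h/\nu .
\end{gather*}
Note that $0<b<1/5<5a/7$. The attackers $C,B^\pm$ start at their nominal positions. The switches of gadget $e$ are displaced so that, for both sides $s$,
\begin{equation}\label{eq:switch}
\begin{array}{c|cc}
\text{owner of }e&\Delta_{X^s}(0;P^s)&\Delta_{X^s}(0;G^s)\\ \hline
\exists&-at_e&-at_e\\
\forall&bt_e&-t_e-2\omega
\end{array}
\end{equation}
Give $E^s$ the \emph{rank} $q(e,s)$ and $L^s$ the rank $q(e,s)+1$. The couriers are displaced so that
\begin{equation}\label{eq:courier}
\Delta_{E^s}(0;G^s)=-\omega,\qquad \Delta_{L^s}(0;G^s)=a\omega,
\end{equation}
and so that a courier of rank $q$ has height
\begin{equation}\label{eq:height}
-\tfrac{16}{15}+(q-\tfrac12)\eps^5 .
\end{equation}
All conditions on the initial state are required only up to $O(\eps^8)$. By \eqref{eq:linear}, each defender is then placed by solving two linear equations with a fixed invertible matrix. The displacements are $O(\eps^6)$ for switches and $O(\eps^4)$ for couriers.

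\emph{Remaining attackers.} Let $S_0=0$, $S_{m+1}=2n$, and
\[
S_q=d_1+\dots+d_{q-1}+k_q\qquad(1\le q\le m).
\]
This sequence is nondecreasing. For $1\le q\le m+1$, place $S_q-S_{q-1}$ \emph{raiders} of rank $q$ directly below $Z$, with arrival time at $Z$ equal to
\begin{equation}\label{eq:deadline}
\theta_q=2R-\tfrac{16}{15}+q\eps^5 .
\end{equation}
Finally, place $n$ \emph{stragglers} at $(0,30R/(1-\nu))$. They serve only to equalize the teams, which now have $N=5n$ agents each. Using the allowed error, we take all initial positions to be distinct points of $\eps^9\mathbb Z^2$.

\emph{The opening.} We call $[0,t^*]$ the opening. By (F4), no capture occurs during it, and \eqref{eq:linear} applies throughout it. An agent of a gadget \emph{heads to} $Y$ if it moves at full speed in the direction from its nominal position to $Y$. By \eqref{eq:linear} and (F3), the following rules hold during the opening, with total error $O(\eps^8)$ in each delay.
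\begin{itemize}
\item[(R1)] Heading to a checkpoint preserves the delay there. If $X^s$ heads to $P^s$, its delay at $G^s$ grows at rate $1$.
\item[(R2)] The sum of the delays of $X^s$ at $P^s$ and $G^s$ grows at rate at least $2a$. If $X^s$ moves at full speed along the bisector of the two directions, each grows at rate $a$.
\item[(R3)] The sum of the delays of $C$ at $P^+$ and $P^-$ grows at rate at least $2b$. If $C$ moves straight down at full speed, each grows at rate $b$.
\end{itemize}

We describe one opening for each team. Each opening \emph{records} a play of the token game, with the defenders as $\exists$ and the attackers as $\forall$. If the team owns edge $e$, it chooses the side freely at time $t_e-\omega$. Otherwise it reads the side from the state at time $t_e+\omega$. Since $t_e+\omega<t_{e+1}-\omega$, the sides are recorded in the order of the edges.

\subsection{Strategy of the Defenders}

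\begin{lm}\label{lm:def}
The defenders have an opening such that, if the recorded play meets all demands, there is a plan at level $R+c\eps^7$ from the state at time $t^*$.
\end{lm}
\begin{proof}
We omit errors $O(\eps^8)$ when stating delays.

\emph{Step 1: the opening.} The couriers of side $s$ head to $G^s$ throughout. If $\exists$ owns $e$, both switches follow their bisectors until $t_e-\omega$, when a side $s$ is chosen. By \eqref{eq:switch} and (R2), each switch then has delay $-a\omega$ at both of its checkpoints.

If $\forall$ owns $e$, the switches $X^\pm$ head to $P^\pm$ until $t_e+\omega$. The defenders then record a side $s$ for which the delay of $C$ at $P^s$ is smallest. By (R3), the delay of $C$ at $P^{-s}$ is at least $b(t_e+\omega)$, while that of $X^{-s}$ is $bt_e$. By (R1), the delay of $X^s$ at $G^s$ is $-\omega$.

In both cases, once $s$ is recorded, $X^s$ heads to $G^s$ and $X^{-s}$ heads to $P^{-s}$.

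\emph{Step 2: the gadgets.} At time $t^*$, assign to each attacker $A$ of the gadget a group of defenders $D_j$, with weights $\lambda_j$ and a checkpoint $Y$:
\[
\begin{array}{c|c|c|c|c}
A&\text{group}&\lambda_j&Y&\mu\\ \hline
C&X^{-s}&1&P^{-s}&h-4\nu^2/5\\
B^{-s}&E^{-s}&1&G^{-s}&4h/3+16\nu^2/15\\
B^{s}&X^s,\,L^s&\frac67,\,\frac17&G^{s}&4h/3-8\nu^2/15
\end{array}
\]
In each row $\mu>0$, and \eqref{eq:nominal} gives
\[
\mathbf n:=(\bx_A-Y)-\nu^2\sum_j\lambda_j(\bx_{D_j}-Y)=(0,\mu)+O(\eps^4).
\]
Let $\ell_j=\tau_A(t^*;Y)-\tau_{D_j}(t^*;Y)$. Delays of attackers never decrease, so Step 1 and \eqref{eq:courier} give
\[
\sum_j\lambda_j\ell_j\ge b\omega-O(\eps^8).
\]
In the last row this uses $\frac67a-\frac17a>b$. Also $\ell_j=O(\eps^4)$, so
\[
\|\bx_A-Y\|^2-\nu^2\|\bx_{D_j}-Y\|^2=2\nu^2\bar\tau\ell_j+O(\eps^8),
\]
where $\bar\tau\in\{1,4/3\}$ is the nominal arrival time at $Y$.

Suppose that $Y+\bw$, with $\bw=(w_1,w_2)$, lies in all Apollonius disks of the group. Square the defining inequalities and average them with the weights $\lambda_j$. This gives
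\[
2\,\mathbf n\cdot\bw\ge(1-\nu^2)\|\bw\|^2+2\nu^2b\omega-O(\eps^8).
\]
Since $(1-\nu^2)\|\bw\|^2-O(\eps^4)\|\bw\|\ge-O(\eps^8)$, it follows that $\mu w_2\ge\nu^2b\omega-O(\eps^8)$. Thus the intersection of the disks lies at height at least $c\eps^7$.

Each group uses Lemma~\ref{lm:parallel}. The first member to meet the attacker claims it, with ties broken in favor of the switch. In the last row the other member stops. This leaves $n$ spare defenders in total.

\emph{Step 3: the raiders.} The couriers $E^s$ and $L^{-s}$ of each gadget are unassigned. For $q\le m$, the number of these with rank at most $q$ is $d_1+\dots+d_{q-1}$ plus the number of tokens on $q$. This is at least $S_q$. By sorting both lists, we match each of the $2n$ raiders with an unassigned courier of no larger rank.

Consider a raider of rank $q$ and its courier at time $t^*$, with heights $y_A$ and $y_D$. Their horizontal separation is $O(1/\eps)$, so their distance is $y_D-y_A+O(\eps^8)$. By \eqref{eq:disk}, \eqref{eq:height} and \eqref{eq:deadline}, the top of their Apollonius disk has height
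\[
\frac{y_A+\nu y_D}{1+\nu}+O(\eps^8)\le-2R-\frac{\nu\eps^5}{2(1+\nu)}+O(\eps^6).
\]
Lemma~\ref{lm:parallel} therefore keeps the raider at distance at least $R+c\eps^5$ from the target until it is claimed.

\emph{Step 4: the stragglers.} At time $t^*$ all other agents are within $4R$ of the target. The pursuits above therefore end before $t^\circ=10R/(1-\nu)$. Until $t^\circ$ the stragglers are at distance at least $2t^\circ$ from the target, and the spare defenders are within $4R+t^\circ$ of it. At time $t^\circ$, match them arbitrarily and use Lemma~\ref{lm:parallel}. A point in one of these Apollonius disks is no farther from the attacker than from the defender. Its distance from the target is thus at least $(t^\circ-4R)/2\ge3R$.
\end{proof}

\subsection{Strategy of the Attackers}

\begin{lm}\label{lm:att}
The attackers have an opening such that, if the recorded play violates a demand, they can continue so as to guarantee $J\le R+O(\eps^8)$.
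\end{lm}
\begin{proof}
We again omit errors $O(\eps^8)$ when stating delays.

\emph{Step 1: the opening.} Each $B^s$ heads to $G^s$, and the raiders move straight up at full speed. The stragglers stand still.

If $\forall$ owns $e$, then $C$ moves straight down until $t_e-\omega$. A side $s$ is then chosen, and $C$ heads to $P^s$. Its delay there is $b(t_e-\omega)$, whereas the delay of $X^s$ is at least $bt_e$.

If $\exists$ owns $e$, then $C$ heads to $P^+$ throughout, with delay $0$. At time $t_e+\omega$ the two delays of $X^+$ sum to at least $2a\omega$, by (R2). The attackers record side $-$ if its delay at $G^+$ is at least $a\omega$. Otherwise they record side $+$, and its delay at $P^+$ is at least $a\omega$.

After $t^*$, each chooser and gate attacker runs straight to its checkpoint, and the raiders run straight to $Z$. If any of them arrives, then $J\le R+O(\eps^8)$.

\emph{Step 2: the effect of a recorded side.} Consider a gadget with recorded side $s$. We claim:

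\smallskip
\noindent$(*)$ If $C$ and $B^{-s}$ are both captured during these runs, then $B^{-s}$ is captured by $E^{-s}$.
\smallskip

By Lemma~\ref{lm:race}, (F2) and \eqref{eq:courier}, only $X^{-s}$ or $E^{-s}$ can capture $B^{-s}$. If $\exists$ owns the edge and $s=-$, then $X^{-s}$ is too late at $G^{-s}$. In every other case $C$ runs to $P^s$, where $X^s$ is too late. By (F1), only $X^{-s}$ can then capture $C$. A defender captures only once, so $(*)$ follows.

\emph{Step 3: one courier must stay on each side.} Every gate attacker is still active at time $1/2$. Otherwise Lemma~\ref{lm:race} would give a defender with initial arrival time at most $\frac43-\frac56(1-\nu)+O(\eps^8)$ at its checkpoint. But all such arrival times are at least $\frac43-O(\eps^6)$.

Call a courier of side $s$ \emph{held} if its delay at $G^s$ at time $1/2$ is at most $\eps^5$. Suppose that some side of some gadget has no held courier. By symmetry, let it be side $+$. At time $1/2$ the attacker $B^+$ turns and runs to $G'=G^++(\eps^5/2,0)$. Expanding the distances to first order gives
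\begin{align*}
\tau_{B^+}(\tfrac12;G')&=\tfrac43+\tfrac3{10}\eps^5+O(\eps^8),\\
\tau_{X^+}(0;G')&=\tfrac43+\tfrac4{10}\eps^5+O(\eps^6).
\end{align*}
By the triangle inequality, at time $1/2$ both couriers have arrival time at $G'$ greater than $\frac43+\frac12\eps^5$. All other defenders are too late by (F2). Hence $B^+$ reaches $G'$, and $J\le R+O(\eps^8)$.

\emph{Step 4: counting.} It remains to treat the case in which every side of every gadget has a held courier. All attackers then continue their runs. Suppose that all choosers, gate attackers and raiders are captured before they arrive. Let $q$ be a vertex with fewer than $k_q$ tokens. We count the defenders that can capture the $S_q$ raiders of rank at most $q$.

No raider is captured before time $1/2$. By Lemma~\ref{lm:race}, such a defender must therefore satisfy
\begin{equation}\label{eq:intime}
\tau_D(0;Z)\le\tau_D(\tfrac12;Z)\le\theta_q+O(\eps^8).
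\end{equation}
The distance to $Z$ is at least $2R$ plus the height. Thus \eqref{eq:intime} excludes the switches, and by \eqref{eq:height} it excludes couriers of rank greater than $q$. A held courier has height at least $-\frac56-\eps^5$ at time $1/2$. Its arrival time at $Z$ is then at least $2R-\frac13-\eps^5$, so it is excluded as well.

A side whose vertex is less than $q$ thus contributes at most one defender. A side whose vertex is greater than $q$ contributes none. A side with vertex $q$ can contribute only its early courier, and by $(*)$ it can do so only if it is the recorded side of its gadget. The total is less than $d_1+\dots+d_{q-1}+k_q=S_q$, a contradiction.
\end{proof}

\subsection{Complexity of the Game}
\noindent We can now answer Problems~\ref{pb:value} and~\ref{pb:short}.

\begin{theorem}\label{th:main}
For every rational $\nu\in(0,1)$, the problem $\textsc{Value}_\nu$ is $\PS$-complete.
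\end{theorem}
\begin{proof}
Membership is Theorem~\ref{th:upper}. For hardness, take a token game and the state constructed above.

If $\exists$ wins, the defenders make their choices in Lemma~\ref{lm:def} by her winning strategy. During the opening every attacker is at distance at least $R+c$ from the target. Lemma~\ref{lm:plan}, applied at time $t^*$, gives $V\ge R+c\eps^7$. If $\forall$ wins, the attackers use his strategy in Lemma~\ref{lm:att}, and $V\le R+O(\eps^8)$.

Multiply all lengths by $K^9$. The coordinates become integers of size $O(K^{19})$, which can be computed and written in unary in polynomial time. The two bounds become $K^{19}+cK^2$ and $K^{19}+O(K)$. Take $c$ rational and set $r=K^{19}+\lceil cK^2/2\rceil$. For large $K_0$, the first bound exceeds $r+2$ and the second is less than $r-2$. Lemma~\ref{lm:token} completes the proof.
\end{proof}

\begin{remark}
No attacker strategy above relies on forcing a collision. Theorems~\ref{th:upper} and~\ref{th:main} therefore also hold if a defender may decline a capture, provided that it can still capture only once.
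\end{remark}

\begin{corr}\label{cor:cert}
Fix a rational $\nu\in(0,1)$.
\begin{enumerate}
\item Deciding whether the defenders can keep every attacker out of a given disk is $\PS$-hard.
\item Unless $\mathrm P=\PS$, no algorithm approximates $V$ within a factor $1+\eta$ in time polynomial in the input size and $1/\eta$.
\item Unless $\mathrm{NP}=\PS$, there are no certificates of polynomial size, checkable in polynomial time, that exist whenever $V\ge r+1$ and never when $V\le r$. The same holds with the two cases exchanged.
\end{enumerate}
\end{corr}
\begin{proof}
For the first statement, use the disk of radius $r$ about $\bx_T$ in the proof of Theorem~\ref{th:main}. The second follows because $V$ is polynomially bounded in the unary input size. For the third, such certificates would put the token game or its complement in $\mathrm{NP}$, and $\PS$ is closed under complement.
\end{proof}

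The third statement covers assignments, coalitions, role allocations and schedules of reassignments, whenever they have polynomial size and their guarantees can be checked efficiently.

Next we drop all requirements on how a policy is found or verified. Say that a team has \emph{small near-optimal policies} if there is a polynomial $p$ with the following property. For every integer initial state of unary size $\ell$, the team has a strategy that guarantees $V$ up to an additive error $1$. For every $k$, a Boolean circuit of size $p(\ell+k)$ evaluates this strategy. Its input is a $k$-bit description of a time $t\le\ell$ and of rational piecewise linear opponent paths on $[0,t]$. Its output is the team's positions at time $t$, to within distance $1$. The strategy and the circuits may depend arbitrarily on the initial state.

The next argument follows the one used for partially observed decision processes in \cite{papadimitriou}. Here $\Sigma_2^p$ is the second level of the polynomial hierarchy.

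\begin{corr}\label{cor:policy}
Fix a rational $\nu\in(0,1)$. If either team has small near-optimal policies, then $\PS=\Sigma_2^p$.
\end{corr}
\begin{proof}
The estimates in Lemmas~\ref{lm:def} and~\ref{lm:att} allow errors $O(\eps^8)$ in positions and delays. They remain valid if the sides are read with such errors. Since $t^*=O(\eps^6)$, they also remain valid if each velocity of the opening is replaced by an admissible rational velocity within $\eps^2$ of it. After scaling by $K^9$, both openings can therefore be executed in polynomial time from positions known to within distance $1$.

Suppose that the defenders have small near-optimal policies and that $\exists$ wins the token game. The policy for the constructed state guarantees $J>r$. Run the opening of Lemma~\ref{lm:att} against it, with the moves of $\forall$ supplied as input. The recorded side of each $\exists$-edge is a function of the earlier moves, computed by a circuit of polynomial size. Every resulting play meets all demands, since otherwise the attackers could continue to $J<r$.

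Thus $\exists$ wins if and only if there is a strategy circuit of polynomial size that wins against all move sequences of $\forall$. This is a $\Sigma_2^p$ condition.

If the attackers have small near-optimal policies, run the opening of Lemma~\ref{lm:def} against their policy and use Lemma~\ref{lm:plan} at time $t^*$. The same argument puts the complement of the token game in $\Sigma_2^p$. In either case Lemma~\ref{lm:token} gives $\PS=\Sigma_2^p$.
\end{proof}

\section{Examples}
\noindent We take $\nu=2/3$, the speed ratio used in \cite{das}.

\subsection{Example 1: One Gadget}
\noindent Here $h=2\sqrt{21}/15$, and \eqref{eq:nominal} gives
\begin{gather*}
P^+=(-\tfrac4{15},0),\quad G^+=(\tfrac75,0),\quad \bar X^+=(\tfrac13,\tfrac45),\\
\bar B^+=(\tfrac{47}{45},\tfrac{4h}3),\quad \bar E^+=(\tfrac35,-\tfrac{16}{15}),\quad \bar L^+=(\tfrac{11}5,-\tfrac{16}{15}).
\end{gather*}
The switch $X^+$ has two possible roles. It can pursue the chooser, or it can join $L^+$ in a pincer against $B^+$ and so release $E^+$. These roles require orthogonal headings. In a gadget owned by $\exists$, keeping both open uses up its lead at rate $a\approx0.293$, and the lead is gone at time $t_e$.

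\subsection{Example 2: The Attackers Must Commit First}
\noindent Take two vertices of demand $1$, joined by two parallel edges. Let $\forall$ own the first edge and $\exists$ the second. Player $\exists$ wins by choosing the vertex that $\forall$ did not choose. The resulting ten vs ten state has $V\ge R+c\eps^7$.

Assignment does not attain this value. Every Apollonius disk of the first chooser contains $P^+$ or $P^-$, by (F1) and \eqref{eq:switch}. Hence $\Phi\le R+O(\eps^8)<V$.

\subsection{Example 3: The Defenders Must Commit First}
\noindent Now exchange the owners of the two edges. This moves the four switches by $O(\eps^7)$ and leaves all other agents in place. Player $\forall$ wins by repeating the choice of $\exists$, so $V\le R+O(\eps^8)$. The same roles are available as in Example 2, but they must be chosen in the opposite order.

\section{Conclusion}
\noindent For every rational speed ratio below one, approximating the value of the planar $N$ vs $N$ target defense game with point capture and single-use defenders is PSPACE-complete at inverse polynomial accuracy. The initial positions alone can force the two teams to choose roles in a long alternating sequence. Under standard complexity assumptions, no efficient decomposition and no compact policy reaches this accuracy for all initial states.

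The construction uses small margins, and it uses defenders that cross the disk around the target. It does not address fixed relative error, a half-plane target, or a closed form for the two vs two game.

\end{document}
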